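# The Price of Sample Splitting When Borrowing from Past Experiments: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to borrow from past experiments is to split each experiment, learn weights from the pilot means, and apply those weights to the testing means. All $n$ pilot samples are then absent from the final averages. We ask how many of them are really lost when the weights are chosen as well as possible. We measure the loss by the worst-case excess mean squared error (MSE) over the full-sample means, summed over experiments and scaled so that discarding every pilot costs $n$. In the Gaussian model, for every split fraction, the answer is exactly $n$ for weights that shrink toward a pooled mean and exactly $2$ for weights of arbitrary sign. For nonnegative weights and equal variances, it lies within $5/2$ of a sum of two harmonic numbers, so it is $2\log n+O(1)$. We also find the best split. When the effects come from an unknown bounded distribution and $M$ past experiments are available, the optimal testing fraction has order $M^{-1/3}$ and the optimal regret has order $M^{-2/3}$. We determine both constants.

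## 1. Introduction

A firm with a large archive of randomized experiments can use it to sharpen the estimate from a new one. The right weights for the archive depend on unknown treatment effects, so they have to be learned. Zhang, Ham, and Jasin (2026) do this by splitting every experiment. The pilot samples determine weights that sum to one, and the reported estimate is the corresponding weighted average of testing means. Given the pilots, this estimate is a fixed linear combination of independent means, which makes it easy to analyze.

The convenience looks expensive. In the main simulation of that paper, 80% of the target sample goes to the pilot and never enters the final average. However, the authors also observe that their general plug-in weights align the auxiliary pilot means with the target's pilot mean. The target's pilot error therefore reappears in the final estimate. They treat this as overfitting and introduce pooled weights to limit it.

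The same observation has a second reading. If the archive can carry the pilot's error into the estimate, it can also carry the pilot's information. How much of the pilot data, then, does the best split estimator actually lose? We show that the answer depends sharply on which weights are allowed.

### 1.1. Literature Review and Contributions

The efficiency of data splitting is an old subject in testing and selective inference (Cox 1975, Fithian et al. 2014). Hou and Fernández-Loría (2025) study its effect on estimation for the honest trees of Athey and Imbens (2016), through a bias–variance analysis and benchmarks.

The closest work regresses one part of the data on another. Stigler (1990) explained shrinkage as regression, and Coey and Cunningham (2019) turned this into a method for split experiments. Ignatiadis et al. (2023) prove regret bounds for such regressions against oracles that omit the held-out replicate, and against averages of those oracles. Ignatiadis and Sun (2024) describe the tradeoff in choosing the split but do not optimize it. These papers, like Zhang et al. (2026), analyze particular estimators. We know of no earlier lower bound over all pilot-dependent weights, or of a sharp comparison between such weights and the full-sample benchmark.

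We make three contributions. First, with $n$ experiments, signed weights lose exactly two pilot samples in the minimax sense, while pooled weights lose all $n$. The optimal signed rule mixes the testing mean with the regression fit of Coey and Cunningham. A tuned version matches the full-sample James–Stein risk bound up to an additive constant.

Second, nonnegative weights lose $2\log n+O(1)$ pilot samples. The difficulty is that the weights depend on the very noise they transmit. We handle this with a contraction built from the recursive residuals of Brown et al. (1975), ordered so that every weight is nonnegative.

Third, we find the smallest regret against the full-sample Bayes estimator, jointly over weights and split fractions. It is asymptotic to $3(\Gamma/2)^{1/3}M^{-2/3}$, where $\Gamma$ measures posterior skewness.

Section 2 gives the model and a general lower bound. Sections 3 and 4 treat signed and nonnegative weights, and Section 5 optimizes the split. Section 6 compares the rules and Section 7 concludes. Proofs are in the appendices.

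## 2. Problem Formulation and Oracle Benchmark

### 2.1. Sampling Model and Benchmark

Index the target by $0$ and the auxiliary experiments by $1,\dots,M$. Let $n=M+1\ge2$, and let $\theta\in\mathbb R^n$ be the vector of effects. The auxiliary biases of Zhang et al. (2026) are $\epsilon_i=\theta_i-\theta_0$. We use their Gaussian model for the sample means, with known variances and a common testing fraction.

**Assumption 1 (Split sampling model).** For known $V_i>0$ and $\rho\in(0,1)$, the pilot means $P_i$ and testing means $T_i$ are mutually independent, with
$$
P_i\sim N(\theta_i,V_{i,\mathrm{pi}}),\quad T_i\sim N(\theta_i,V_{i,\mathrm{te}}),\qquad V_{i,\mathrm{pi}}=\frac{V_i}{1-\rho},\quad V_{i,\mathrm{te}}=\frac{V_i}{\rho}.
$$

The full-sample mean $X_i=\rho T_i+(1-\rho)P_i$ has variance $V_i$. A *split rule* is an estimator $\hat\theta=WT$, where the matrix $W=W(P)$ has rows that sum to one. Row $i$ holds the weights used when experiment $i$ is the target. We consider three classes of matrices:

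- $\mathcal W_\pm$ has no further restriction. It contains the general plug-in weights of Zhang et al.
- $\mathcal W_+$ requires nonnegative entries, so every estimate is a convex combination of testing means.
- $\mathcal W_{\rm pool}$ requires row $i$ to combine $T_i$ with the precision-weighted mean of the other testing means. With known variances, it contains their pooled plug-in weights.

Discarding the pilot of experiment $i$ raises its MSE from $V_i$ to $V_{i,\rm te}$. We take this increase as the unit of loss and define
$$
\operatorname{Cost}(W,\theta)=\sum_{i=0}^M\frac{\operatorname{MSE}(\hat\theta_i)-V_i}{V_{i,\rm te}-V_i},
\qquad
\operatorname{Price}(\mathcal W)=\inf_{W(\cdot)\in\mathcal W}\ \sup_{\theta}\ \operatorname{Cost}(W,\theta).
$$
The rule $W=I$ costs $n$. The price also has an exact meaning for a single target.

**Proposition 1.** *Suppose Assumption 1 holds with $V_i\equiv V$, and let $\mathcal W$ be one of the three classes. Over all exchangeable laws of $(\theta_0,\dots,\theta_M)$, the minimax MSE for the target is*
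$$
V+\frac{\operatorname{Price}(\mathcal W)}{n}\,(V_{\rm te}-V).
$$

Unless stated otherwise, we now measure experiment $i$ in units of $\sqrt{V_i}$. This replaces $W_{ij}$ by $W_{ij}\sqrt{V_j/V_i}$, which preserves signs. The row-sum constraint becomes $Wv=v$, where $v_i=V_i^{-1/2}$. Conditioning on $P$ gives
$$
\mathcal R(W):=\mathbb E|WT-\theta|^2=\mathbb E\big[\rho^{-1}\|W\|_F^2+|(W-I)\theta|^2\big],
\qquad
\operatorname{Cost}=\frac{\rho}{1-\rho}(\mathcal R-n). \tag{1}
$$

### 2.2. An Oracle Lower Bound

Write $W=\rho I+(1-\rho)H$. If $HP=P$, then
$$
WT=X+(1-\rho)H(T-P). \tag{2}
$$
Thus weights that reproduce the pilot means recover the full-sample means, up to a transmission error. Since $T-P$ is independent of $X$, the right side of (2) has cost $\|H\|_F^2$ when $H$ is fixed. This suggests the oracle benchmark
$$
\Lambda(\mathcal W,z)=\min\big\{\|H\|_F^2:\ Hz=z,\ \ \rho I+(1-\rho)H\in\mathcal W\big\}
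$$
for a configuration of effects $z$. No split rule can beat it in the worst case.

**Theorem 1.** *Under Assumption 1, let $\mathcal W$ be a closed set of weight matrices that contains $I$. Then $\operatorname{Price}(\mathcal W)\ge\Lambda(\mathcal W,z)$ for every $z\in\mathbb R^n$. In particular,*
$$
\operatorname{Price}(\mathcal W_{\rm pool})=n,\qquad \operatorname{Price}(\mathcal W_\pm)\ge2 .
$$

In the worst case, pooled weights lose every pilot sample, however the amount of pooling is chosen.

The proof also applies to a single row. Taking $z=e_0$ shows that a target allowed to lie arbitrarily far from the archive has minimax MSE $V_{0,\rm te}$. This is why we sum over experiments or, equivalently, take the target to be exchangeable with the archive.

## 3. Regression Shrinkage Estimator

### 3.1. Construction

Let $J=vv^\top/|v|^2$, and let $x=(I-J)P$ be the centered pilot vector. If $x=0$, replace it by any fixed nonzero vector orthogonal to $v$. Let $\Pi$ be the orthogonal projection onto $\{v,x\}^\perp$, which has rank $n-2$. For $\gamma=\gamma(P)\in[0,1]$, define
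$$
\hat\theta=(I-\gamma\Pi)T=(1-\gamma)T+\gamma(I-\Pi)T .
$$
Here $(I-\Pi)T$ is the fit from a precision-weighted regression of the testing means on an intercept and the pilot means. The choice $\gamma=1-\rho$ gives (2) with $H=I-\Pi$.

### 3.2. Minimax Analysis

Let $S=(1-\rho)|x|^2$, the usual heterogeneity statistic of the pilot means.

**Theorem 2.** *Under Assumption 1,*
$$
\operatorname{Price}(\mathcal W_\pm)=2
$$
*for every $n\ge2$, every $\rho$, and all variances. The rule $W=I-(1-\rho)\Pi$ is minimax. For $n\ge4$ its cost is exactly*
$$
2-\rho(n-2)(n-3)\,\mathbb E[S^{-1}].
$$

One unit pays for the intercept and one for the slope. Additional experiments add nothing to the price.

When the effects are similar, it pays to borrow more. For $n\ge4$, set
$$
\hat\gamma=\frac{1-\rho}{1-\rho\min\{1,(n-3)/S\}},\qquad Q=|(I-J)\theta|^2 .
$$

**Proposition 2.** *Under Assumption 1, with $n\ge4$,*
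$$
\mathcal R(I-\hat\gamma\Pi)\le\frac2\rho+(n-2)\left\{\frac{Q}{n-3+Q}+\frac{4\rho}{(n-3)(1-\rho)^2}\right\}.
$$
*If $n-3\ge4\rho/(1-\rho)^2$, this rule is also minimax.*

The standard risk bound for full-sample James–Stein shrinkage toward the mean is $3+(n-3)Q/(n-3+Q)$ (James and Stein 1961, Casella and Hwang 1982). Proposition 2 matches it up to a constant that depends only on $\rho$.

For example, let the variances be equal and the effects i.i.d. with variance $\delta$. By symmetry and Jensen's inequality, the target's MSE is at most $\delta V/(\delta+V)+O(1/M)$. Averaging Corollary 1 of Zhang et al. (2026) over the target effect gives the larger value $\delta V_{\rm pi}/(\delta+V_{\rm pi})$ for the general plug-in estimator.

## 4. Nonnegative Shrinkage Estimator

Regression weights can be negative, so a better result in one experiment can lower the estimate for another. A firm may prefer to rule this out. We now find what the restriction costs.

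### 4.1. Construction

An *arrangement* divides the experiments into two nonempty ordered lists. Write $j\preceq i$ if $j$ is in the same list as $i$ and does not come after it.

Let $y_i=x_i/v_i$. In the original units, this is the deviation of pilot mean $i$ from the precision-weighted average. Form the lists $\{i:y_i>0\}$ and $\{i:y_i\le0\}$, and order each by decreasing $|y_i|$. Both start with a nonzero entry, because $x\ne0$ and $x\perp v$.

Let $x^{(i)}$ agree with $x$ on $\{j:j\preceq i\}$ and vanish elsewhere. Define a matrix $R$ whose $i$th row is zero if $i$ is first in its list, and otherwise is
$$
R_i=\frac{1}{\sqrt{1-\ell_i}}\left(e_i-\frac{x_i\,x^{(i)}}{|x^{(i)}|^2}\right),\qquad \ell_i=\frac{x_i^2}{|x^{(i)}|^2}.
$$
These rows give the recursive residuals of a regression through the origin, run from each extreme toward the center. Our estimator is
$$
\hat\theta=(I-\gamma D)T,\qquad D=R(I-J).
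$$

### 4.2. Minimax Analysis

For an arrangement, let $u_i=V_i^{-1}/\sum_{j\preceq i}V_j^{-1}$. Taking maxima over arrangements, define
$$
K=\max\sum_iu_i,\qquad \bar K=\max\sum_i2\big(1-\sqrt{1-u_i}\big).
$$
Let $h_r=1+1/2+\dots+1/r$.

**Theorem 3.** *Under Assumption 1, $K\le\operatorname{Price}(\mathcal W_+)\le\bar K\le2K$. With equal variances, for every $n\ge2$ and every $\rho$,*
$$
h_{\lfloor n/2\rfloor}+h_{\lceil n/2\rceil}\ \le\ \operatorname{Price}(\mathcal W_+)\ \le\ h_{\lfloor n/2\rfloor}+h_{\lceil n/2\rceil}+\tfrac52 .
$$
*If $\max_iV_i/\min_iV_i$ stays bounded, the price is $2\log n+O(1)$.*

*The upper bounds hold for the rule $I-(1-\rho)D$. More generally, for every $\gamma(P)\in[0,1]$, the matrix $I-\gamma D$ lies in $\mathcal W_+$ and*
$$
\mathcal R(I-\gamma D)\le\mathcal R(I-\gamma\Pi)+\rho^{-1}(\bar K-2)\,\mathbb E\gamma . \tag{3}
$$

The harmonic numbers have a simple source. The $r$th smallest effect has only $r$ experiments at or below it. If all the others lie far above, nonnegative weights can use almost none of them. The transmission error is then averaged over $r$ experiments and costs $1/r$. The logarithm does not require such extreme spacing: for equally spaced effects and equal variances, $\Lambda(\mathcal W_+,z)\ge\frac49K$ (Appendix C).

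With $\gamma=\hat\gamma$ and comparable variances, (3) shows that nonnegative weights also match the James–Stein bound, up to $O(\log n)$.

**Remark.** For $\gamma=1-\rho$, the upper bounds barely use normality. Suppose the sample means are independent with the stated means and variances, but otherwise arbitrary. Then the two rules cost at most $2+\rho$ and $\bar K+\rho$, respectively.

## 5. $M$-Asymptotic Choice of the Split

The worst-case excess MSE vanishes as $\rho\to1$, but no pilot is then left from which to learn. To choose $\rho$, we compare with the best possible use of the full data.

**Assumption 2 (Random effects).** All $V_i$ equal $1$. The effects are i.i.d. from a distribution $G$ on $[-b,b]$ that is not a point mass.

Let $r(G)=\mathbb E\operatorname{Var}(\theta_0\mid X_0)$ be the full-sample Bayes risk, and let
$$
\Gamma=\mathbb E[\kappa(X_0)^2],\qquad \kappa(X_0)=\mathbb E\big[(\theta_0-\mathbb E[\theta_0\mid X_0])^3\mid X_0\big].
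$$
Define $\operatorname{Reg}_M(\rho)=\inf\mathbb E(\hat\theta_0-\theta_0)^2-r(G)$. The infimum is over all signed split rules, including those that know $G$.

**Theorem 4.** *Under Assumptions 1 and 2, $\Gamma>0$, and for every $\lambda>0$,*
$$
M^{2/3}\operatorname{Reg}_M(\lambda M^{-1/3})\longrightarrow\frac{\Gamma\lambda^2}{2}+\frac2\lambda .
$$
*This limit is attained by a rule that depends on $G$ only through $b$. Moreover,*
$$
M^{2/3}\inf_{0<\rho<1}\operatorname{Reg}_M(\rho)\longrightarrow3\left(\frac\Gamma2\right)^{1/3},
$$
*and the fraction $\rho=\{2/(\Gamma M)\}^{1/3}$ is asymptotically optimal.*

The regret has two sources. The term $2/(\rho M)$ is the price of two from Theorem 2, shared among the experiments. The term $\Gamma\rho^2/2$ arises because a split rule is linear in $T_0$, whereas the posterior mean is curved. The Bayes estimator based on the pilot alone loses order $\rho$, so the small weight on the target's own testing mean matters.

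Without a split, the regret is $1/M$ up to logarithmic factors (Jiang and Zhang 2009). For these effect distributions, splitting therefore changes the attainable rate.

## 6. Comparison of Estimators with Managerial Insights

Table 1 collects the prices for equal variances. Its last column evaluates Proposition 1 with $M=80$. Every experiment is given the target design of Zhang et al. (2026), namely $V=0.64$ and $\rho=0.2$.

| Weights | Pilot samples lost | Minimax MSE of an exchangeable target |
|---|---|---|
| No split | $0$ | $0.640$ |
| Signed | $2$ | $0.703$ |
| Nonnegative | $2\log n+O(1)$ | between $0.911$ and $0.991$ |
| Pooled | $n$ | $3.200$ |

*Table 1. The price of splitting by class of weights.*

First, pooling is a much stronger restriction than nonnegativity. It can work well when the target is near the center of the archive, as Zhang et al. show. It gives up the pilot when the target is a typical member of a widely dispersed archive.

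Second, a firm with a large archive and signed weights should put most of its data in the pilot. The optimal testing fraction halves when the archive grows eightfold.

Third, splitting does not keep pilot noise out of the estimate. By (2), the minimax rules are built to bring it back. A firm that selects winners on their pilot results should therefore not assume that a split estimate is free of selection bias.

## 7. Concluding Remark

Weights learned on pilot samples can return almost all of the pilot information to the final estimates. The worst-case loss is two pilot samples for signed weights, about $2\log n$ for nonnegative weights, and all $n$ for pooled weights.

These results concern a single split, with a common testing fraction and known variances. They do not cover estimators that average over several splits. For nonnegative weights with equal variances, we leave open whether the harmonic lower bound is the exact price.

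## Appendix A. Proofs of Proposition 1 and Theorem 1

Throughout the appendices, $\sigma^2=1/(1-\rho)$ is the standardized pilot variance.

**Proof of Proposition 1.** Each class is convex, defined row by row, and invariant under relabeling. Averaging a rule over all relabelings gives a permutation-equivariant rule. By convexity of the loss, its worst-case cost is no larger.

Likewise, averaging a target row over relabelings of the archive does not increase its MSE under any exchangeable law. The averaged row is row $0$ of an equivariant rule. Both minimax problems can therefore be restricted to equivariant rules.

For such a rule, $\mathcal R$ is a symmetric function of $\theta$. The target's MSE under an exchangeable law $\pi$ is $V\,\mathbb E_\pi\mathcal R/n$. Taking $\pi$ uniform on the permutations of a fixed vector shows that the supremum over $\pi$ is $V\sup_\theta\mathcal R/n$. The claim follows from (1). ∎

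**Proof of Theorem 1.** Use the prior $\theta\sim N(Lz,\tau^2I)$. Given $P$, the posterior covariance is $cI$, where $c=\tau^2\sigma^2/(\tau^2+\sigma^2)$. The posterior mean is $Lz+\zeta$, and the law of $\zeta$ does not depend on $L$. By (1), every rule has Bayes risk at least $\mathbb EF(Lz+\zeta)$, where
$$
F(m)=\min_{W\in\mathcal W}\big\{\rho^{-1}\|W\|_F^2+c\|W-I\|_F^2+|(W-I)m|^2\big\}.
$$

Taking $W=I$ gives $F\le n/\rho$. For fixed $\zeta$, the minimizers $W_L$ are therefore bounded and satisfy
$$
|(W_L-I)(z+\zeta/L)|\le\sqrt{n/\rho}\,/L.
$$
Every limit point as $L\to\infty$ lies in $\mathcal W$ and fixes $z$.

For $W=\rho I+(1-\rho)H$, expanding the squares gives
$$
\rho^{-1}\|W\|_F^2+\sigma^2\|W-I\|_F^2=n+\frac{1-\rho}{\rho}\|H\|_F^2 .
$$
Since $c\le\sigma^2$, Fatou's lemma yields
$$
\sup_\theta\mathcal R\ge\frac c{\sigma^2}\Big\{n+\frac{1-\rho}\rho\Lambda(\mathcal W,z)\Big\}.
$$
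Letting $\tau\to\infty$ proves the general bound.

For $\mathcal W_\pm$, choose $z$ linearly independent of $v$. A feasible $H$ is the identity on the plane spanned by $v$ and $z$, so $\|H\|_F^2\ge2$.

For $\mathcal W_{\rm pool}$, work in the original units. Choose $z$ so that no coordinate equals the precision-weighted mean of the others, which excludes only $n$ hyperplanes. Then $Wz=z$ forces $W=H=I$, so $\Lambda=n$. The rule $W=I$ attains this value. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 2

We use the identity of Stein (1981). If $Z\sim N(\mu,I_m)$ and $g$ is a weakly differentiable vector field with $\mathbb E\|\nabla g(Z)\|<\infty$, then $\mathbb E[(Z-\mu)^\top g(Z)]=\mathbb E\operatorname{div}g(Z)$.

**Lemma 1.** *Let $Z\sim N(\mu,I_m)$ and $S=|Z|^2$, and let $\Pi$ project onto $Z^\perp$. If $m\ge2$, then $\mathbb E|\Pi\mu|^2\le m-1$. If $m\ge3$ and $f$ is bounded and Lipschitz, then*
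$$
\mathbb E[f(S)|\Pi\mu|^2]=(m-1)\,\mathbb E\Big[f(S)\Big(1-\frac{m-2}S\Big)-2f'(S)\Big].
$$

*Proof.* The field $\Pi\mu=\mu-(\mu^\top Z)Z/S$ is orthogonal to $Z$ and has divergence $-(m-1)\mu^\top Z/S$. Its gradient is $O(1/|Z|)$, which is integrable for $m\ge2$. Stein's identity for $f(S)\Pi\mu$ gives
$$
\mathbb E[f|\Pi\mu|^2]=(m-1)\mathbb E\Big[f\,\frac{\mu^\top Z}S\Big]=(m-1)\mathbb E\Big[f-f\,\frac{Z^\top(Z-\mu)}S\Big].
$$
For $m\ge3$, apply the identity again to $f(S)Z/S$, whose divergence is $(m-2)f/S+2f'$. This proves the formula.

For the inequality, take $f=1$. For $m\ge2$ and $\varepsilon>0$, the field $Z/(S+\varepsilon)$ has divergence $\{(m-2)S+m\varepsilon\}/(S+\varepsilon)^2\ge0$. Stein's identity and dominated convergence give $\mathbb E[Z^\top(Z-\mu)/S]\ge0$. ∎

**Proof of Theorem 2.** For $n=2$, the rule is $W=I$ and its cost is $2$. For $n\ge3$, apply Lemma 1 in the space $v^\perp$, with $m=n-1$, $Z=x/\sigma$, and $\mu=(I-J)\theta/\sigma$. By (1),
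$$
\mathcal R(I-\gamma\Pi)=\frac2\rho+\mathbb E\Big[\frac{(n-2)(1-\gamma)^2}\rho+\sigma^2\gamma^2|\Pi\mu|^2\Big]. \tag{4}
$$
For $\gamma=1-\rho$, this becomes
$$
\operatorname{Cost}=2+\rho\big\{\mathbb E|\Pi\mu|^2-(n-2)\big\}. \tag{5}
$$
Lemma 1 gives both the upper bound $2$ and the exact formula. Theorem 1 gives the matching lower bound. ∎

Equation (5) does not require normality. Since $\Pi P=0$, we always have $|\Pi\theta|\le|(I-J)(P-\theta)|$, and hence $\mathbb E|\Pi\mu|^2\le n-1$. This proves the bound $2+\rho$ in the Remark.

**Proof of Proposition 2.** Put $k=n-3$ and define
$$
\psi(t)=\min_{0\le g\le1}\{(1-g)^2/\rho+\sigma^2g^2t\}.
$$
This function is concave and nondecreasing. For $t\ge0$, the minimizer is $(1-\rho)/(1-\rho+\rho t)$ and $\psi(t)=t/(1-\rho+\rho t)$. For $t<0$, the minimizer is $1$. Thus $\hat\gamma$ is the minimizer at $t=1-k/S$.

By (4) and Lemma 1 with $f=\hat\gamma^2$,
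$$
\mathcal R=\frac2\rho+(n-2)\,\mathbb E\big[\psi(1-k/S)+\Delta\big],\qquad \Delta=-4\sigma^2\hat\gamma\hat\gamma',
$$
where the derivative is in $S$. For $S<k$ we have $\Delta=0$ and $\psi\le0$. For $S>k$, write $q=k/S$. Then $1-\psi=(1-\rho)q/(1-\rho q)\in[0,1]$, and
$$
\Delta=\frac{4\rho(1-\rho)q^2}{k(1-\rho q)^3}\le\eta\,(1-\psi),\qquad \eta=\frac{4\rho}{k(1-\rho)^2}.
$$
If $\eta\le1$, it follows that $\psi+\Delta\le1$, so the cost is at most $2$.

In all cases $\Delta\le\eta$. The variable $S$ is a mixture of $\chi^2_{k+2+2N}$ laws, with $N$ Poisson of mean $|\mu|^2/2$. Hence
$$
\mathbb E[1/S]=\mathbb E[1/(k+2N)]\ge1/(k+|\mu|^2).
$$
Since $|\mu|^2=(1-\rho)Q$, Jensen's inequality gives
$$
\mathbb E\psi(1-k/S)\le\psi\Big(\frac{|\mu|^2}{k+|\mu|^2}\Big)=\frac Q{k+Q}.\qquad∎
$$

## Appendix C. Proof of Theorem 3

**Step 1: $D$ is a contraction.** Every nonzero row of $R$ has unit length and is orthogonal to $x$. Rows from different lists have disjoint supports. If $j$ comes before $i$ in a list, then $R_i$ is a multiple of $x$ on the support of $R_j$, so $R_i\perp R_j$.

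The nonzero rows are therefore orthonormal, and $\|D\|_{\rm op}\le\|R\|_{\rm op}\le1$. Also $Dv=Dx=0$, so $D=D\Pi$. It follows that
$$
\|D\|_F^2\le n-2,\qquad |D\theta|\le|\Pi\theta|. \tag{6}
$$

**Step 2: the weights are nonnegative.** Within a list, $x_ix_j\ge0$, so $R_{ij}\le0$ for $j\ne i$. For $j\preceq i$, the ordering gives $y_iy_j\le y_j^2$. Hence, for each nonzero row,
$$
(Rv)_i=\frac{v_i}{\sqrt{1-\ell_i}}\left(1-\frac{\sum_{j\preceq i}v_j^2y_iy_j}{\sum_{j\preceq i}v_j^2y_j^2}\right)\ge0 .
$$
Therefore $D_{ij}=R_{ij}-(Rv)_iv_j/|v|^2\le0$ for $j\ne i$. Step 1 gives $D_{ii}\le1$ and $Dv=0$. So $I-\gamma D\in\mathcal W_+$ for $\gamma\in[0,1]$.

**Step 3: the upper bound.** We have $R_{ii}=\sqrt{1-\ell_i}$ for all $i$, including first entries, where $\ell_i=1$. The ordering gives
$$
\ell_i=\frac{v_i^2y_i^2}{\sum_{j\preceq i}v_j^2y_j^2}\le u_i .
$$
Since $\operatorname{tr}(RJ)=v^\top Rv/|v|^2\le1$, we obtain
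$$
\operatorname{tr}D\ge\sum_i\sqrt{1-u_i}-1\ge n-1-\bar K/2.
$$
Together with (6), this gives
$$
\|I-\gamma D\|_F^2\le\|I-\gamma\Pi\|_F^2+2\gamma(n-2-\operatorname{tr}D)\le\|I-\gamma\Pi\|_F^2+\gamma(\bar K-2).
$$
Substituting this bound and (6) into (1) proves (3), without using normality. For $\gamma=1-\rho$, the cost exceeds that of the regression rule by at most $\bar K-2$. It is thus at most $\bar K$ under Assumption 1, and at most $\bar K+\rho$ in the setting of the Remark.

**Step 4: the lower bound.** Work in the original units, where the objective in $\Lambda$ is $\sum_{i,j}H_{ij}^2V_j/V_i$. A feasible $H$ has rows summing to one and nonnegative off-diagonal entries. It also satisfies
$$
\sum_{j\ne i}H_{ij}=\frac{1-W_{ii}}{1-\rho}\le\frac1{1-\rho}.
$$

Fix an arrangement and $0<\eta<(1-\rho)/4$. Define $z$ by placing the $r$th member of the first list at $\eta^{n-r}$ and the $r$th member of the second at $1-\eta^{n-r}$. Here $r\le n-1$.

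Let $i$ be the $r$th member of the first list. Its predecessors lie below it by at most $\eta^{n-r}$. Every $j\not\preceq i$ lies above it by at least $\eta^{n-r-1}/2$. The equation $\sum_jH_{ij}(z_j-z_i)=0$ therefore implies
$$
\sum_{j\not\preceq i}H_{ij}\le\frac{2\eta}{1-\rho}.
$$
The same bound holds for the second list by reflection. By Cauchy–Schwarz,
$$
\sum_jH_{ij}^2\frac{V_j}{V_i}\ge u_i\Big(\sum_{j\preceq i}H_{ij}\Big)^2\ge u_i\Big(1-\frac{2\eta}{1-\rho}\Big)^2 .
$$
Sum over $i$, apply Theorem 1, and let $\eta\to0$. Maximizing over arrangements gives $\operatorname{Price}(\mathcal W_+)\ge K$.

**Step 5: evaluation.** The inequality $1-\sqrt{1-u}\le u$ gives $\bar K\le2K$. We also have
$$
2(1-\sqrt{1-u})=u+(1-\sqrt{1-u})^2. \tag{7}
$$

With equal variances, the $r$th member of a list has $u=1/r$. Thus
$$
K=\max_{1\le r<n}(h_r+h_{n-r})=h_{\lfloor n/2\rfloor}+h_{\lceil n/2\rceil}.
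$$
The last term of (7) equals $1$ for $r=1$. For $r\ge2$, it is at most $u^2/\{4(1-u)\}=1/\{4r(r-1)\}$. These terms sum to at most $5/4$ per list, so $\bar K\le K+5/2$.

With a bounded variance ratio, let $s_r$ be the total precision of the first $r$ members of a list. For $r\ge2$, we have $s_r/s_{r-1}=1+O(1/r)$ and $u=1-s_{r-1}/s_r$. So both $u$ and (7) equal $\log(s_r/s_{r-1})+O(r^{-2})$. Each list then contributes the logarithm of its length plus $O(1)$. Hence $K$ and $\bar K$ are $2\log n+O(1)$. ∎

**Equally spaced effects.** Take equal variances, label the experiments $1,\dots,n$, and let $z_j=j$. A feasible $H$ satisfies
$$
\sum_jH_{ij}(3i-j)_+\ge\sum_jH_{ij}(3i-j)=2i.
$$
Since $\sum_j(3i-j)_+^2\le9i^3$, Cauchy–Schwarz gives $\sum_jH_{ij}^2\ge4/(9i)$. By reflection, $i$ can be replaced by $n+1-i$ in this bound. Summing the larger of the two bounds gives $\Lambda(\mathcal W_+,z)\ge\frac49K$.

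## Appendix D. Proof of Theorem 4

Let $m(p)$ and $c(p)$ be the posterior mean and variance of an effect whose pilot mean is $p$. Write $m_j=m(P_j)$ and $c_j=c(P_j)$. Let $\kappa_0$ be the third central moment of $\theta_0$ given $P_0$.

We first record a kernel estimate of a classical kind (Singh 1979).

**Lemma 2.** *Let $\rho\le1/2$. From $k$ auxiliary pilot means, one can construct functions $\hat m$ and $\hat c$, with values in $[-b,b]$ and $[0,b^2]$, such that, uniformly in $\rho$,*
$$
\mathbb E\big[(\hat m(P_0)-m_0)^2+(\hat c(P_0)-c_0)^2\big]=O(k^{-4/5}).
$$

*Proof.* Let $f$ be the marginal pilot density. Tweedie's formulas (Efron 2011) are
$$
m(p)=p+\sigma^2\frac{f'(p)}{f(p)},\qquad c(p)=\sigma^2+\sigma^4\Big\{\frac{f''(p)}{f(p)}-\frac{f'(p)^2}{f(p)^2}\Big\}.
$$
Take a smooth kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,12$. Let $\hat f$ be the kernel density estimate with bandwidth $\tau=k^{-1/30}$. Substitute $\hat f$ into the two formulas and clip to the stated ranges, using zero where $\hat f\le0$.

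For $|p|\le\log k$ and $|t|\le\tau$, the bounded support of $G$ gives $|f^{(r)}(p+t)|\le C_r(\log k)^rf(p)$. For $r\le2$, the estimate $\hat f^{(r)}(p)$ therefore has bias at most $C\tau^{13}(\log k)^{15}f(p)$ and variance at most $Cf(p)/(k\tau^5)$. The relative error $e(p)=\max_{r\le2}|\hat f^{(r)}(p)-f^{(r)}(p)|/f(p)$ then satisfies
$$
\mathbb E\,e(p)^2\le\frac{C}{k^{5/6}f(p)}+Ck^{-13/15}(\log k)^{30}.
$$

Both clipped estimates have error at most $C(\log k)^2e(p)$. This follows from Tweedie's formulas when $e(p)\le1/2$, and from boundedness otherwise. Integrating the squared errors against $f$ over $|p|\le\log k$ gives $O(k^{-4/5})$. The probability that $|P_0|>\log k$ decays faster than any power of $k$. ∎

**Step 1: decomposition.** Let $w$ be the target's weights, and set $a=\rho c_0/(1+\rho c_0)$. Given the pilots, the effects are independent, so the conditional MSE is
$$
\frac{w_0^2}\rho+c_0(1-w_0)^2+\sum_{j\ge1}(\rho^{-1}+c_j)w_j^2+\Big\{\sum_{j\ge1}w_j(m_j-m_0)\Big\}^2 .
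$$
Completing the square writes this as $c_0/(1+\rho c_0)+L(w)$, where
$$
L(w)=(\rho^{-1}+c_0)(w_0-a)^2+\sum_{j\ge1}(\rho^{-1}+c_j)w_j^2+\Big\{\sum_{j\ge1}w_j(m_j-m_0)\Big\}^2 .
$$

The term $c_0/(1+\rho c_0)$ is the conditional MSE of $m_0+a(T_0-m_0)$. Since $X_0$ is sufficient for $\theta_0$, the regret of $w$ equals $N(\rho)+\mathbb EL(w)$, with
$$
N(\rho):=\mathbb E\frac{c_0}{1+\rho c_0}-r(G)=\mathbb E\big\{\mathbb E[\theta_0\mid X_0]-m_0-a(T_0-m_0)\big\}^2. \tag{8}
$$

**Step 2: the cost of linearity.** The pilot posterior is proportional to $\exp\{\vartheta Y-(1-\rho)\vartheta^2/2\}\,G(d\vartheta)$. Here $Y=(1-\rho)\theta_0+\sqrt{1-\rho}\,\xi'$, with $\xi'$ standard normal. Under this coupling, $m_0$, $c_0$, and $\kappa_0$ are bounded and continuous in $\rho\in[0,1]$. Hence $N$ is continuous on $[0,1]$, and as $\rho\to0$,
$$
\mathbb E\kappa_0^2\to\Gamma,\qquad \omega_\rho:=\operatorname{Var}(m_0)\to\omega:=\operatorname{Var}(\mathbb E[\theta_0\mid X_0]).
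$$

The full-sample posterior mean is a bounded, strictly increasing function of $X_0$, with second derivative $\kappa$. It cannot be affine, so $\omega>0$ and $\Gamma>0$. Its boundedness also shows, by (8), that $N>0$ on $(0,1]$.

Put $U=\theta_0-m_0$. Let $F(s,t)$ be the mean of $U$ under the pilot posterior tilted by $e^{sU-tU^2/2}$. Then
$$
\mathbb E[\theta_0\mid X_0]-m_0=F(s,\rho),\qquad s=\rho(T_0-m_0)=\sqrt\rho\,\xi+\rho U,
$$
where $\xi$ is standard normal and independent of $(P_0,\theta_0)$.

The derivatives of $F$ are joint cumulants of $U$ and $-U^2/2$. Since $|U|\le2b$, each derivative is bounded uniformly in $(s,t)$ and in the pilot. At the origin, $F=0$, $F_s=c_0$, $F_{ss}=\kappa_0$, and $F_t=-\kappa_0/2$. Also $a(T_0-m_0)=c_0s+O(\rho|s|)$.

By Taylor's theorem, the difference inside the square in (8) is
$$
\frac{\kappa_0}2(s^2-\rho)+O(|s|^3+\rho|s|+\rho^2)=\frac{\rho\kappa_0}2(\xi^2-1)+O_{L^2}(\rho^{3/2}).
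$$
Together with continuity and positivity, this gives
$$
N(\rho)\sim\Gamma\rho^2/2\quad(\rho\to0),\qquad \inf_{0<\rho\le1}N(\rho)/\rho^2>0. \tag{9}
$$

**Step 3: the lower bound.** The weights sum to one. For any $\beta$, therefore,
$$
1-a=(w_0-a)+\sum_{j\ge1}w_j\{1-\beta(m_j-m_0)\}+\beta\sum_{j\ge1}w_j(m_j-m_0).
$$
Cauchy–Schwarz gives
$$
(1-a)^2\le L(w)\Big[\rho+\rho\sum_{j\ge1}\{1-\beta(m_j-m_0)\}^2+\beta^2\Big].
$$

Let $d=\mathbb Em_1-m_0$ and $\omega'=\omega_\rho+1/(\rho M)$, and take $\beta=d/(d^2+\omega')$. Given $P_0$, the bracket has mean $\rho+\rho M\omega'/(\omega'+d^2)$. By the conditional Jensen inequality,
$$
\mathbb EL(w)\ge\mathbb E\frac{(1-a)^2}{\rho+\rho M\omega'/(\omega'+d^2)}. \tag{10}
$$
The right side is always at least $(1+b^2)^{-2}/(\rho n)$. If $\rho\to0$ and $\rho M\to\infty$, it is asymptotic to $2/(\rho M)$, because $d$ is bounded and $\mathbb Ed^2=\omega_\rho$.

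Now take any sequence of fractions, and pass to a subsequence along which $\rho M^{1/3}\to\lambda\in[0,\infty]$. By (9) and (10), $M^{2/3}\operatorname{Reg}_M(\rho)\to\infty$ if $\lambda$ is $0$ or $\infty$. Otherwise its lower limit is at least $\Gamma\lambda^2/2+2/\lambda$.

**Step 4: the upper bound.** Let $\rho=\lambda M^{-1/3}$. Apply Lemma 2 to $\lceil M^{9/10}\rceil$ auxiliary experiments, and give those experiments weight zero. The resulting mean squared error is $\varepsilon_M=O(M^{-18/25})$.

Write $\hat m_j=\hat m(P_j)$ and $\hat c_0=\hat c(P_0)$. Let $\bar m$ and $\hat\omega$ be the empirical mean and variance of $\hat m_j$ over the remaining $M'\sim M$ auxiliary experiments. For the target and those experiments, set
$$
w_0=\frac{\rho\hat c_0}{1+\rho\hat c_0},\qquad
w_j=\frac{1-w_0}{M'}\left\{1+\frac{(\hat m_j-\bar m)(\hat m_0-\bar m)}{\max(\hat\omega,1/\log M)}\right\}.
$$
These weights sum to one, and $|w_j|\le C\log M/M$ for $j\ge1$. In particular, $L(w)\le C\log^2M$.

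The empirical standard deviations of the $\hat m_j$ and the $m_j$ differ by at most the root mean square of $\hat m_j-m_j$. By the inequalities of Markov and Chebyshev, $\hat\omega\to\omega$ in probability. They also show that $\mathcal E=\{\hat\omega\ge\omega/2\}$ fails with probability $O(\varepsilon_M+1/M)$. Since $18/25>2/3$, the complement of $\mathcal E$ contributes $o(M^{-2/3})$ to $\mathbb EL(w)$.

On $\mathcal E$, for large $M$,
$$
\sum_{j\ge1}w_j(\hat m_j-\hat m_0)=0,\qquad
\sum_{j\ge1}w_j^2=\frac{(1-w_0)^2}{M'}\Big\{1+\frac{(\hat m_0-\bar m)^2}{\hat\omega}\Big\}.
$$
We bound the contributions of the three terms of $L$ on this event.

- The first is $O(\rho\varepsilon_M)$, because $|w_0-a|\le\rho|\hat c_0-c_0|$.
- The second is $(2+o(1))/(\rho M)$. Indeed, the expression in braces is bounded on $\mathcal E$, $\hat\omega\to\omega$ in probability, and $\mathbb E(\hat m_0-\bar m)^2\to\omega$.
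- The third is $O(\varepsilon_M\log^2M)$. The first identity lets us replace every $m_j$ in that term, including $m_0$, by $m_j-\hat m_j$.

Together with (9), these bounds show that the regret is
$$
\Big(\frac{\Gamma\lambda^2}2+\frac2\lambda+o(1)\Big)M^{-2/3},
$$
which matches Step 3. The function $\Gamma\lambda^2/2+2/\lambda$ is minimized at $\lambda=(2/\Gamma)^{1/3}$, where it equals $3(\Gamma/2)^{1/3}$. Step 3 covers every sequence of fractions, so this also proves the second limit. ∎
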